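# THE COST OF AN UNKNOWN EFFECT DISTRIBUTION IN MULTIPLE TESTS OF SMALL NORMAL MEANS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When each null receives too few replications for the size of the effects, a trustworthy finding requires a very large number $N_*$ of nulls. Chi (2008) computed $N_*$ and the associated power for an analyst who knows the model. We determine how far these limits move when the fraction of false nulls and the distribution of effects are unknown. Whatever they are, the posterior expected fraction of false rejections must stay below a fixed level with high probability. We treat normal observations with known variance, and effects whose shape $G$ is fixed, sub-Gaussian and mildly regular. Our lower and upper bounds are expressed through the Christoffel function of $G$ at zero. As the signal per null vanishes:

1. The data volume is asymptotically unchanged if $G$ has finite support. It is multiplied by $(\ln N_*)^{\tau+o(1)}$ if $G$ is supported on a compact interval around zero with a positive continuous density, and by $\exp\{(\tau'+o(1))\sqrt{\ln N_*\ln\ln N_*}\}$ if $G$ is normal. Both constants are explicit.
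2. In the last two cases, $N_*^r$ nulls give only a vanishing fraction of the ideal power, for every fixed $r>1$. We find the superpolynomial number of nulls at which a given fraction is recovered.

A single procedure, which uses no knowledge of the effects, attains all the upper bounds.

## 1 Introduction

Suppose that $N$ nulls are tested, each from $k$ replications, and that false nulls differ from true ones by effects of order $\delta$. If $k$ is much smaller than $\delta^{-2}$, a typical false null cannot be recognized. One can still test so many nulls that a few false ones produce extreme statistics. Chi (2008) measured the cost of doing so by the data volume $V=kN$. With $R$ the number of rejections, $R_0$ the number of false rejections and $\mathbf X$ the data, he required the event

$$R>0,\qquad E[R_0/R\mid \mathbf X]\le\alpha \tag{1.1}$$

to have probability at least $p$. For $\varepsilon=\sqrt k\,\delta\to0$, he found the asymptotics of the least sufficient number $N_*$ of nulls, which is exponentially large in $\varepsilon^{-2}$. He also showed that moving $\alpha$ by a multiple of $\varepsilon^2$ changes the power by a constant factor. These results assume a known model, and Chi offers them as limits for analysts who know less. Two issues are left open.

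The first is whether the ideal volume $V_*=kN_*$ can be attained. An analyst who does not know the model cannot check (1.1). We therefore consider *honest* procedures, which under every distribution of effects are unlikely to report findings that violate the inequality in (1.1). Such a procedure needs an upper bound on the fraction of true nulls. By Chi's sensitivity result, the bound should be accurate to $\varepsilon^2\asymp1/\ln N_*$. For effects with a positive continuous density on a compact interval around zero, we show that the best possible accuracy has order $\ln\ln N_*/\ln N_*$. The two scales differ so little that the leading constant of this accuracy becomes an exponent in the honest volume $V_\circ$.

The second issue is power. The accuracy improves as $N$ grows, and one may ask how many nulls are needed before an honest procedure has power comparable to the ideal.

The table summarizes the answers under the assumptions of Section 2. Here $B=\ln N_*$, and the densities are positive and continuous.

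| Shape of the effects | $V_\circ/V_*$ | $\ln N$ for a fixed fraction of the ideal power |
|---|---|---|
| finite support, or a density on $[0,b]$ | $1+o(1)$ | $rB$ suffices, for any $r>1$ |
| a density on $[-b_1,b_2]$, with $b_1,b_2>0$ | $B^{\tau+o(1)}$ | order $B\ln B$ |
| normal | $e^{(\tau'+o(1))\sqrt{B\ln B}}$ | order $B^2\ln B$ |

The closest earlier work concerns the fraction of false nulls. Cai, Jin and Low (2007) gave confidence bounds for sparse normal mixtures. Cai and Jin (2010) obtained minimax rates over smoothness classes, and Carpentier and Verzelen (2019) obtained minimax separation distances. Brennan, Korlakai Vinayak and Jamieson (2020) studied weak effects, with matching rates for two-point mixtures. Rates up to constants do not decide our questions, which require the leading constant at each effect distribution. Roquain and Verzelen (2022) ask when an oracle can be mimicked, but with sparse signals and an unknown null distribution.

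We borrow several tools. Bounding a functional over a confidence band goes back at least to Donoho (1988). It is applied to mixtures by Brennan et al. (2020) and to posterior quantities by Ignatiadis and Wager (2022). Our procedure combines it with the averaging rule of Sun and Cai (2007). Lower bounds by moment matching follow Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2020). It is classical that the Christoffel function bounds an atom given finitely many moments (Akhiezer, 1965); see Lindsay and Basak (2000) and Li (2026) for other statistical uses. Our contribution is the resulting sharp analysis of volume and power.

Section 2 sets out the model. Section 3 states the results and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 Preliminaries

Let $\theta_1,\dots,\theta_N$ be i.i.d. Given these, let $X_{ij}\sim N(\theta_i,1)$, $j\le k$, be independent. The nulls are $H_i:\theta_i=0$. The statistics $Z_i=k^{-1/2}\sum_jX_{ij}$ are sufficient, so a procedure is a possibly randomized map from $(Z_i)$ to a rejection set $\mathcal R$. Write $R=|\mathcal R|$ and $R_a=R-R_0$, and let $N_a$ be the number of false nulls.

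A *prior* is any distribution $\Pi$ on $\mathbb R$ for $\sqrt k\,\theta_i$. Let $\phi$ be the standard normal density. Under $\Pi$, the statistic $Z_i$ has distribution function $F_\Pi$ and density $\phi W_\Pi$, and $H_i$ has posterior probability $\ell_\Pi(Z_i)$, where

$$W_\Pi(z)=\int e^{z\xi-\xi^2/2}\,\Pi(d\xi),\qquad \ell_\Pi(z)=\frac{\Pi\{0\}}{W_\Pi(z)}.$$

Call $\mathcal R$ *trustworthy under $\Pi$* if $\sum_{i\in\mathcal R}\ell_\Pi(Z_i)\le\alpha R$. Thus (1.1) says that $\mathcal R$ is nonempty and trustworthy. A procedure is *honest* if

$$\mathbb P_\Pi(\mathcal R\text{ is trustworthy under }\Pi)\ge1-\beta\quad\text{for every prior }\Pi. \tag{2.1}$$

Performance is evaluated when $\theta_i=0$ with probability $1-a$, and otherwise $\theta_i=\delta U_i$ with $U_i\sim G$. Denote this prior by $\Pi_\varepsilon$, where $\varepsilon=\sqrt k\,\delta$, and write $\mathbb P,F,W,\ell$ for the corresponding objects. The distribution $G$ and the numbers $a,\alpha,p\in(0,1)$ are fixed. Unless stated otherwise,

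$$\varepsilon\to0,\qquad\beta\to0,\qquad\ln(1/\beta)=O(\varepsilon^{-2}).$$

Let $N_*$ be the least $N$ for which some procedure achieves (1.1) under $\Pi_\varepsilon$ with probability at least $p$. Let $N_\circ$ be the least $N$ for which an honest procedure does so. Put $V_*=kN_*$ and $V_\circ=kN_\circ$. Honest procedures may be tailored to $(a,G,\delta)$, which only strengthens the lower bounds.

Write $Q_x=(1/a-1)(1/x-1)$ and $M(t)=\int e^{tu}\,G(du)$.

**Assumptions.**

1. $G\{0\}=0$, and there are $q\in[0,1/2]$ and $C_0\ge1$ such that $\int|u|^j\,dG\le(C_0j^q)^j$ for all $j\ge1$.
2. Either $G$ has finite support and $q=0$, or there are $c_0>0$ and a nondegenerate compact interval $I$ such that $G(du)\ge c_0^n\,du$ on $n^qI$ for every $n\ge1$.
3. $Q_\alpha>1$, and $M(t_*)=Q_\alpha$ for some $t_*>0$. Either $G$ is symmetric or $M(-t_*)<Q_\alpha$.

Given $Q_\alpha>1$, and up to a change of sign, Assumption 3 excludes only asymmetric $G$ for which $M=Q_\alpha$ has two roots of equal modulus. By convexity, $t_*$ is unique and $M'(t_*)>0$.

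The *Christoffel function* of $G$ at zero is

$$\lambda(n)=\min\Big\{\int P^2\,dG:\ P\text{ a real polynomial},\ \deg P\le n,\ P(0)=1\Big\},$$

which we define for all real $n\ge0$. Under Assumption 1 it decreases to zero. To see this, use the Taylor polynomials of $\sin(Ku)/(Ku)$, which are bounded by $e^{K|u|}$, and then let $K\to\infty$.

The following examples satisfy Assumptions 1 and 2.

- **(E1)** $G$ has finite support, or is supported on $[0,b]$ with a positive continuous density. Then $q=0$ and $\lambda(n)=O(n^{-2})$.
- **(E2)** $G$ is supported on $[-b_1,b_2]$, where $b_1,b_2>0$, with a positive continuous density $g$. Then $q=0$ and $\lambda(n)\sim\pi g(0)\sqrt{b_1b_2}/n$.
- **(E3)** $G=N(0,1)$. Then $q=1/2$ and $\lambda(n)\sim\sqrt{\pi/(2n)}$.

The asymptotic in (E2) is a classical theorem; see Máté, Nevai and Totik (1991) and Lubinsky (2009, Section 2). For finite support, $\lambda(n)$ is eventually zero. Otherwise $1/\lambda(n)=\sum_{j\le n}P_j(0)^2$, where the $P_j$ are the orthonormal polynomials of $G$. The sum equals $(n+1)^2$ for the uniform law on $[0,b]$, which gives (E1) by comparison. For (E3), $P_{2j}(0)^2=\binom{2j}j4^{-j}\sim(\pi j)^{-1/2}$ and the odd terms vanish.

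Finally, we define the procedure $d^\circ$ used for the upper bounds. Let $\hat F$ be the empirical distribution function of the $Z_i$, and put

$$\mathcal C=\Big\{\Pi:\ \|F_\Pi-\hat F\|_\infty<\sqrt{\ln(2/\beta)/(2N)}\Big\},\qquad\bar\ell(z)=\sup_{\Pi\in\mathcal C}\ell_\Pi(z),$$

with $\bar\ell=1$ if $\mathcal C$ is empty. The condition defining $\mathcal C$ is open in the data, so $\bar\ell(Z_i)$ is measurable. The procedure $d^\circ$ rejects a largest set $S$ with $\sum_{i\in S}\bar\ell(Z_i)\le\alpha|S|$. It uses none of $a$, $G$ and $\delta$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P_\Pi(\|\hat F-F_\Pi\|_\infty\ge t)\le2e^{-2Nt^2}$. Hence $\mathbb P_\Pi(\Pi\in\mathcal C)\ge1-\beta$, and $d^\circ$ is honest for every $N$.

## 3 Statement of main results

### 3.1 The ideal data volume

All replications of a null share one effect. The likelihood ratio is therefore a mixture of products, and Chi's formula needs an extension when $G$ is not a point mass. Put $p_\varepsilon(x)=\mathbb P(\ell(Z_1)\le x)$.

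**Proposition 3.1.** *Under Assumptions 1 and 3, with $s=2$ if $G$ is symmetric and $s=1$ otherwise,*

$$p_\varepsilon(\alpha)\sim\frac{s(1-a)\varepsilon}{\sqrt{2\pi}\,\alpha t_*}\exp\Big\{-\frac{t_*^2}{2\varepsilon^2}-\frac{t_*M''(t_*)}{2M'(t_*)}\Big\},\qquad N_*\sim\frac1{p_\varepsilon(\alpha)}\ln\frac1{1-p}.$$

When $G$ is the point mass at 1, this is Corollary 3.2 of Chi (2008). In general, $B=\ln N_*\sim t_*^2/(2\varepsilon^2)$.

### 3.2 The fraction of true nulls

Define $\nu=\nu(N)\ge1$ and $h$ by

$$2\nu h=\ln N,\qquad h=\ln(\nu^{1-2q}/\varepsilon^2). \tag{3.1}$$

The next theorem says that, for bounding the fraction of true nulls, $N$ statistics are worth $2\nu$ moments of the prior.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold and fix $\gamma\in(0,1)$. Suppose either that $\varepsilon\to0$ with $\liminf\varepsilon^2\ln N>0$, or that $\varepsilon=1$, $q<1/2$ and $N\to\infty$. Then eventually the following hold.*

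*(i) Every prior with $\|F_\Pi-F\|_\infty\le N^{-1/2+\gamma/4}$ satisfies*

$$\Pi\{0\}\le1-a+a\lambda((1-\gamma)\nu)+N^{-\gamma/5}.$$

*(ii) There is a prior $\Pi'$ with*

$$\Pi'\{0\}\ge1-a+(1-\gamma)a\lambda((1+\gamma)\nu)$$

*such that the total variation distance between the laws of the data under $\Pi'$ and $\Pi_\varepsilon$ tends to zero.*

The case $\varepsilon=1$ gives a sharp result for a fixed mixture. Fix $\beta$ and let $G$ be as in (E2). With probability at least $1-\beta$, the confidence bound $\sup_{\mathcal C}\Pi\{0\}$ exceeds $1-a$ by at most

$$(1+o(1))\,2\pi a\,g(0)\sqrt{b_1b_2}\ \frac{\ln\ln N}{\ln N}.$$

Any upper confidence bound with coverage $1-\beta$ for all priors must also cover $\Pi'\{0\}$. It therefore overshoots by asymptotically at least this much, with probability at least $1-\beta-o(1)$.

### 3.3 Data volume for honest procedures

For $\gamma\in(0,1)$, put

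$$\kappa=\frac{t_*}{\alpha M'(t_*)},\qquad\Lambda_\pm(N)=(1\pm\gamma)\,\frac\kappa{\varepsilon^2}\,\lambda\big((1\mp\gamma)\nu(N)\big)\pm\gamma.$$

By (3.1), $\nu_*:=\nu(N_*)\sim B/\{4(1-q)\ln B\}$.

**Theorem 3.2.** *Under Assumptions 1–3, for every $\gamma\in(0,1)$ and all small $\varepsilon$,*

$$\Lambda_-(N_*)\le\ln(V_\circ/V_*)\le\Lambda_+(N_*).$$

*The upper bound is achieved by $d^\circ$.*

**Corollary 3.1.** *Under Assumptions 1–3, $V_\circ\sim V_*$ as $\varepsilon\to0$ if and only if $\lambda(n)=o(1/(n\ln n))$. This includes (E1). In case (E2),*

$$V_\circ/V_*=(\ln N_*)^{\tau+o(1)},\qquad\tau=\frac{8\pi g(0)\sqrt{b_1b_2}}{\alpha t_*M'(t_*)}.$$

*In case (E3),*

$$\ln(V_\circ/V_*)\sim\tau'\sqrt{\ln N_*\,\ln\ln N_*},\qquad\tau'=\frac{\sqrt\pi}{\alpha Q_\alpha\ln Q_\alpha}.$$

*In all cases $N_\circ=N_*^{1+o(1)}$, and by choice of $G$ this $o(1)$ can tend to zero arbitrarily slowly.*

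Thus Chi's limit is attainable in his own normal model, leading constant included. For $G$ uniform on $[-1,1]$ it is not. There $\tau\approx0.23$ if $(a,\alpha)=(0.05,0.4)$, and $\tau\approx4.1$ if $(a,\alpha)=(0.5,0.1)$.

### 3.4 Asymptotics of power

Put $\mathrm{pow}_*=e(1-\alpha)p_\varepsilon(\alpha)/a$.

**Theorem 3.3.** *Let Assumptions 1–3 hold. Fix $\gamma\in(0,1)$ and $r>1$, and let $N\ge N_*^r$.*

*(i) If $\mathcal R$ is trustworthy under $\Pi_\varepsilon$ with probability tending to one, then $R_a/N_a\le(1+o_P(1))\,\mathrm{pow}_*$. Equality holds for a largest trustworthy set.*

*(ii) Every honest procedure satisfies*

$$\mathbb P\big(R_a/N_a\le e^{-\Lambda_-(N)}\,\mathrm{pow}_*\big)\to1.$$

*So does every procedure with $\sup_\Pi\mathbb P_\Pi(R_0>\alpha R)\le\beta$.*

*(iii) The procedure $d^\circ$ satisfies $\mathbb P\big(R_a/N_a\ge e^{-\Lambda_+(N)}\,\mathrm{pow}_*\big)\to1$.*

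Part (i) identifies $\mathrm{pow}_*$ as the ideal power. In Chi's model it is $e$ times the power of his thresholding rule. This is consistent with his result that no procedure is most powerful, since that result imposes the level only in the limit. The second sentence of (ii) extends the bound to the usual control of false discovery exceedance.

**Corollary 3.2.** *Let Assumption 3 hold, and fix $r>1$ and $\zeta>0$. In the sense of Theorem 3.3, the best honest power, as a fraction of $\mathrm{pow}_*$, behaves as follows.*

- *In case (E1), it tends to 1 whenever $N\ge N_*^r$.*
- *In case (E2), it is $B^{-\tau/r+o(1)}$ if $\ln N\sim rB$. It tends to $e^{-\tau/\zeta}$ if $\ln N\sim\zeta B\ln B$.*
- *In case (E3), it tends to 0 if $\ln N\sim rB$. It tends to $e^{-\tau'/\sqrt\zeta}$ if $\ln N\sim\zeta B^2\ln B$.*

For uniform effects, then, an informed analyst reaches the ideal power with $N_*^{1.01}$ nulls. An honest one reaches half of it at $N_*^{(\tau/\ln2+o(1))\ln\ln N_*}$ nulls.

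## 4 Summary and remarks

Without knowledge of the effects, an additional fraction $a\lambda(\nu)$ of true nulls cannot be ruled out. Because each null carries so little signal, this small uncertainty costs a factor of about $\exp\{\kappa\lambda(\nu)/\varepsilon^2\}$ in volume and in power.

The lower bounds use honesty only at the single prior $\Pi'$. For bounded $G$, its effects are bounded by a constant times $\delta$. Knowing the order of magnitude of the effects therefore does not help. Nor is the loss in volume caused by $\beta\to0$. For fixed $\beta<p$, the proof of Theorem 3.2 applies with $p-\beta$ in place of $p$, and the lower bound changes by an additive constant.

The exact level does matter. By Lemma A.5 below, raising the level of $d^\circ$ by a suitable $o(1)$ removes the loss. Our results do not cover control of the unconditional mean of $R_0/(R\vee1)$, nonnormal observations, or effects with tails heavier than normal.

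## Appendix: technical details

The letters $c,C$ denote positive constants that do not depend on $\varepsilon$, $N$ or the degree of a polynomial. Assumption 1 gives $\int e^{cu^2}dG\le2$, with $c$ depending only on $C_0$.

### A.1 Proofs for the ideal data volume

Call $z$ *central* if $|z|\le2t_*/\varepsilon$. Since $Ee^{Z_1^2/4}=\sqrt2\int e^{\xi^2/2}d\Pi_\varepsilon=O(1)$,

$$\mathbb P(Z_1\text{ is not central})\le Ce^{-t_*^2/\varepsilon^2}. \tag{A.1}$$

*Proof of Proposition 3.1.* Put $M_\varepsilon(t)=\int e^{tu-\varepsilon^2u^2/2}dG$. Then $W(z)=1-a+aM_\varepsilon(\varepsilon z)$, so $\ell(z)\le x$ if and only if $M_\varepsilon(\varepsilon z)\ge Q_x$. The function $M_\varepsilon$ is convex, with $M_\varepsilon(0)\le1$. Uniformly on compact sets,

$$M_\varepsilon=M-\tfrac12\varepsilon^2M''+O(\varepsilon^4),\qquad M_\varepsilon'\to M'. \tag{A.2}$$

Let $J$ be a sufficiently small compact interval with $\alpha$ in its interior. For $x\in J$, let $t_\varepsilon(x)$ and $t_0(x)$ be the positive roots of $M_\varepsilon=Q_x$ and $M=Q_x$. By (A.2), uniformly on $J$,

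$$t_\varepsilon(x)\to t_0(x),\qquad t_\varepsilon'(x)\to-\frac{1-a}{ax^2M'(t_0(x))}<0. \tag{A.3}$$

On the central range, $W$ is bounded, $W\ge1-a$ and $W'=O(\varepsilon)$. Substitute $z=\pm(t/\varepsilon+\varepsilon v/t)$ in the tail integrals of $\phi W$, and discard noncentral $z$ by (A.1). Dominated convergence gives, uniformly for $t\in[3t_*/4,5t_*/4]$,

$$\mathbb P(\pm Z_1\ge t/\varepsilon)\sim W(\pm t/\varepsilon)\,(\varepsilon/t)\,\phi(t/\varepsilon).$$

If $G$ is symmetric, the two tails contribute equally to $p_\varepsilon(x)$. Otherwise, Assumption 3 gives $\eta\in(0,t_*/4)$ with $M(-t_*-\eta)<Q_\alpha$. For small $J$ and $\varepsilon$, the negative part of $\{\ell\le x\}$ then lies below $-(t_*+\eta)/\varepsilon$, while $t_\varepsilon(x)\le t_*+\eta/2$. The negative part is therefore negligible. In both cases, uniformly on $J$,

$$p_\varepsilon(x)\sim\frac{s(1-a)\varepsilon}{\sqrt{2\pi}\,x\,t_0(x)}\exp\Big\{-\frac{t_\varepsilon(x)^2}{2\varepsilon^2}\Big\}. \tag{A.4}$$

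By (A.2), $t_\varepsilon(\alpha)=t_*+\varepsilon^2M''(t_*)/(2M'(t_*))+O(\varepsilon^4)$, which gives the first formula. A nonempty trustworthy set exists exactly when some $\ell(Z_i)\le\alpha$. Hence $N_*$ is the least $N$ with $1-(1-p_\varepsilon(\alpha))^N\ge p$, which gives the second. ∎

Put $\omega=(1-a)\kappa/(a\alpha)$. Let $\tilde\ell(z)=\ell(z)$ for central $z$, and $\tilde\ell(z)=0$ otherwise.

**Lemma A.1.** *If $x,x'\to\alpha$, then*

$$\ln\frac{p_\varepsilon(x)}{p_\varepsilon(x')}=(\omega+o(1))\frac{x-x'}{\varepsilon^2}+o(1). \tag{A.5}$$

*Moreover, $p_\varepsilon(x)=N_*^{-1+o(1)}$ and $\mathbb P(\tilde\ell(Z_1)\le x)\sim p_\varepsilon(x)$. For all $v\ge0$,*

$$\mathbb P(\tilde\ell(Z_1)\le x-v\varepsilon^2)\le Ce^{-cv}p_\varepsilon(x). \tag{A.6}$$

*Proof.* Formula (A.5) follows from (A.3), (A.4) and the mean value theorem. It implies $p_\varepsilon(x)=N_*^{-1+o(1)}$. The probability in (A.1) is thus at most $Ce^{-c/\varepsilon^2}p_\varepsilon(x)$, which gives the next claim.

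The same formulas give $p_\varepsilon(y)\le Cp_\varepsilon(x)e^{-c(x-y)/\varepsilon^2}$ for $y\in J$ with $y\le x$. With a smaller $c$, this extends to all $y\in[0,x]$, because $p_\varepsilon$ is monotone and $x-\min J$ is bounded away from zero. Adding (A.1) proves (A.6) for $v\le x/\varepsilon^2$. For larger $v$ the left side is zero. ∎

### A.2 Proofs for the fraction of true nulls

Write $\|P\|^2=\int P^2dG$.

**Lemma A.2.** *Suppose that Assumptions 1 and 2 hold and that $G$ has infinite support. For $n\ge1$ and $P(u)=\sum_{j\le n}c_ju^j$,*

$$\sum_j|c_j|n^{qj}\le C^n\|P\|,\qquad\|uP\|\le C_1n^q\|P\|,$$

*where $C$ and $C_1$ depend only on $G$.*

*Proof.* Put $L=n^q$ and assume $\|P\|=1$. Assumption 2 gives $\int_IP(Lv)^2dv\le C^n$. Expand $P(Lv)$ in the orthonormal Legendre polynomials of $I$. By their three-term recurrence, the one of degree $j$ has coefficients of total absolute value at most $C^{j+1}$. The Cauchy–Schwarz inequality now gives the first bound.

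Consequently $|P(u)|\le C^n|u/L|^n$ for $|u|\ge L$. For $A\ge1$, Assumption 1 and $4n+2\le6n$ give

$$\int_{|u|>AL}u^2P^2dG\le L^2C^{2n}A^{-2n}\int|u/L|^{4n+2}dG\le L^2\big\{C^2(3C_0)^6/A^2\big\}^n.$$

For a large constant $A$ this is at most $L^2$. The integral over $|u|\le AL$ is at most $A^2L^2$. ∎

The next lemma holds for arbitrary priors, including those with no moments.

**Lemma A.3.** *If $\|F_{\Pi_1}-F_{\Pi_2}\|_\infty\le\rho$, then for all $j\ge0$, with $0^0=1$,*

$$\Big|\int\xi^je^{-\xi^2/4}\,d(\Pi_1-\Pi_2)\Big|\le16\rho\,(16j)^{j/2}.$$

*Proof.* For complex $w$, let $\psi_w(z)=\sqrt2\exp\{w^2-(z-2w)^2/2\}$. Direct calculation gives

$$\int\psi_w(z)\phi(z-\xi)\,dz=e^{w\xi-\xi^2/4},\qquad|\psi_w(z)|=\sqrt2\,e^{|w|^2-(z-2\operatorname{Re}w)^2/2}.$$

Hence $\int|\psi_w'|\,dz\le8(1+|w|)e^{|w|^2}$. By integration by parts, the entire function $w\mapsto\int e^{w\xi-\xi^2/4}d(\Pi_1-\Pi_2)$ has modulus at most $8\rho(1+|w|)e^{|w|^2}$. This covers $j=0$. For $j\ge1$, Cauchy's estimate on $|w|=\sqrt j$ bounds its $j$th derivative at zero by

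$$8\rho\,j!\,j^{-j/2}(1+\sqrt j)e^j\le16\rho\,4^jj^{j/2}.\qquad∎$$

*Proof of Theorem 3.1.* In both regimes, $\nu\to\infty$ and $h\to\infty$. For the first regime, note that $\nu\le\varepsilon^{-2}$ implies $h\le4\ln(1/\varepsilon)$, so that in any case

$$\nu\ge c\,\varepsilon^{-2}/\ln(1/\varepsilon). \tag{A.7}$$

(i) Let $n=\lfloor(1-\gamma)\nu\rfloor$, let $P$ attain $\lambda(n)$, and write $P(u)^2=\sum_{j\le2n}d_ju^j$. Since $\|P\|\le1$, Lemma A.2 gives $\sum|d_j|n^{qj}\le C^{2n}$. If $G$ has finite support $\{u_i\}$, the same bound holds for the fixed minimizer $P(u)=\prod_i(1-u/u_i)$.

The function $P(\xi/\varepsilon)^2e^{-\xi^2/4}$ is nonnegative and equals 1 at zero. With $\rho=N^{-1/2+\gamma/4}$, Lemma A.3 gives

$$\Pi\{0\}\le\int P(\xi/\varepsilon)^2e^{-\xi^2/4}d\Pi\le1-a+a\lambda(n)+16\rho\,C^{2n}\Big(\frac{32n^{1-2q}}{\varepsilon^2}\Big)^n.$$

By (3.1), the last term is at most $\rho e^{n(h+O(1))}\le N^{-\gamma/4+o(1)}$.

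(ii) If $G$ has finite support, take $G'=G$ and $\Pi'=\Pi_\varepsilon$. Otherwise let $n=\lfloor(1+\gamma)\nu\rfloor$ and $T=C_1n^q/\sqrt\gamma$.

We use the truncated Hausdorff moment theorem (Schmüdgen, 2017, Theorem 10.1). It states that a linear functional $\mathcal L$ on polynomials of degree at most $2n$ is integration against a positive measure on $[-T,T]$ if and only if

$$\mathcal L(P^2)\ge0\ \text{ for }\deg P\le n,\qquad\mathcal L((T^2-u^2)P^2)\ge0\ \text{ for }\deg P\le n-1.$$

Take $\mathcal L(P)=\int P\,dG-(1-\gamma)\lambda(n)P(0)$. The first condition holds because $\|P\|^2\ge\lambda(n)P(0)^2$. For the second, Lemma A.2 gives $\|uP\|^2\le\gamma T^2\|P\|^2$, so

$$\mathcal L((T^2-u^2)P^2)\ge(1-\gamma)T^2\big(\|P\|^2-\lambda(n)P(0)^2\big)\ge0.$$

Add mass $(1-\gamma)\lambda(n)$ at zero to the representing measure. The result is a probability measure $G'$ on $[-T,T]$ with the same moments as $G$ up to order $2n$. Define $\Pi'$ like $\Pi_\varepsilon$, with $G'$ in place of $G$. It has the required mass at zero.

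For some constant $C_2\ge C_0$,

$$\int|u|^jdG'\le(C_2j^q)^j\quad\text{for all }j\ge1. \tag{A.8}$$

For $j\le2n$ this follows from equality of the even moments and Lyapunov's inequality. For $j>2n$ it follows from $|u|\le T$.

Since $W\ge1-a$, the chi-square divergence $\chi^2$ of $\phi W_{\Pi'}$ from $\phi W$ satisfies

$$(1-a)\chi^2\le\int(W_{\Pi'}-W)^2\phi\,dz=a^2\sum_{j>2n}\frac{\varepsilon^{2j}}{j!}\Big(\int u^j\,d(G'-G)\Big)^2.$$

The identity comes from expanding $\int e^{z\xi-\xi^2/2}e^{z\xi'-\xi'^2/2}\phi(z)\,dz=e^{\xi\xi'}$. By (A.8), $j!\ge(j/e)^j$ and $j\ge\nu$, the $j$th summand is at most

$$4(eC_2^2\varepsilon^2j^{2q-1})^j\le4(eC_2^2e^{-h})^j.$$

The same bound holds with absolute moments, which justifies the expansion. Thus $\chi^2\le e^{-2n(h-O(1))}=N^{-1-\gamma+o(1)}$. The divergence for $N$ observations is $(1+\chi^2)^N-1\to0$, so the total variation distance also tends to zero. ∎

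### A.3 Proofs for the data volume

From now on, Assumptions 1–3 hold, $\varepsilon\to0$ and $N\ge N_*$. Few observations may lie near the rejection threshold. The next lemma shows that the density there can nevertheless be bounded using the bulk of the data.

**Lemma A.4.** *Uniformly over central $z$:*

*(i) $W_\Pi(z)\ge W(z)-C\varepsilon^3$ for every prior with $\|F_\Pi-F\|_\infty\le N^{-1/4}$;*

*(ii) $|W_{\Pi'}(z)-W(z)|\le C\varepsilon^3$ for the prior $\Pi'$ constructed above.*

*Proof.* Let $m$ be the least odd integer above $3\ln(1/\varepsilon)$, and put $e_m(x)=\sum_{j\le m}x^j/j!$. For all real $x$,

$$0\le e^x-e_m(x)\le e^{-m}e^{3|x|}\le\varepsilon^3e^{3|x|}.$$

If $z$ is central and $\xi=\varepsilon u$, then both $z\xi-\xi^2/4$ and $z\xi-\xi^2/2$ have modulus at most $2t_*|u|+\varepsilon^2u^2$. By Assumption 1 and (A.8), replacing the exponential of either expression by $e_m$ has mean absolute error $O(\varepsilon^3)$ under both $\Pi_\varepsilon$ and $\Pi'$.

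For (ii), $e_m(z\xi-\xi^2/2)$ has degree $2m$ in $\xi$, and $m\le\nu$ by (A.7). It therefore has the same integral under the two priors.

For (i), start from

$$W_\Pi(z)\ge\int e_m(z\xi-\xi^2/4)\,e^{-\xi^2/4}\,d\Pi.$$

The polynomial has coefficients of total absolute value at most $e(1+|z|)^m$. By Lemma A.3, replacing $\Pi$ by $\Pi_\varepsilon$ changes the integral by at most

$$16e\,N^{-1/4}\{32m(1+|z|)\}^m=N^{-1/4}e^{O(\ln^2(1/\varepsilon))}=O(\varepsilon^3).$$

The new integral is $W(z)+O(\varepsilon^3)$. ∎

We can now compare honest procedures with informed ones at a slightly different level. For a constant $K$, put

$$y_-=(1-\tfrac\gamma2)\lambda\big((1+\tfrac\gamma2)\nu\big),\qquad y_+=\lambda\big((1-\tfrac\gamma2)\nu\big),\qquad\alpha_\pm=\frac{\alpha(1-a)}{1-a+ay_\pm\pm K\varepsilon^3}.$$

Since $y_\pm\to0$, (A.5) gives

$$\ln\frac{p_\varepsilon(\alpha)}{p_\varepsilon(\alpha_\pm)}=(\kappa+o(1))\frac{y_\pm}{\varepsilon^2}+o(1). \tag{A.9}$$

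Below, $\Pi'$ is the prior of Theorem 3.1(ii) with $\gamma/2$ in place of $\gamma$.

**Lemma A.5.** *For a sufficiently large constant $K$:*

*(i) every honest procedure satisfies $\mathbb P\big(\sum_{i\in\mathcal R}\tilde\ell(Z_i)\le\alpha_-R\big)\ge1-\beta-o(1)$;*

*(ii) on the event $\{\Pi_\varepsilon\in\mathcal C\}$, $\bar\ell(z)\le(\alpha/\alpha_+)\ell(z)$ for all central $z$.*

*Proof.* By Theorem 3.1(ii), Lemma A.4(ii) and $W\ge1-a$,

$$\ell_{\Pi'}(z)\ge(\alpha/\alpha_-)\,\tilde\ell(z)\quad\text{for all }z. \tag{A.10}$$

By (2.1), $\mathcal R$ is trustworthy under $\Pi'$ with $\mathbb P_{\Pi'}$-probability at least $1-\beta$. This event depends only on the data and the randomization, so its $\mathbb P$-probability is at least $1-\beta-o(1)$. With (A.10), this proves (i).

If $\Pi_\varepsilon\in\mathcal C$, then every $\Pi\in\mathcal C$ has $\|F_\Pi-F\|_\infty\le C\varepsilon^{-1}N^{-1/2}=N^{-1/2+o(1)}$. Theorem 3.1(i) gives $\Pi\{0\}\le1-a+ay_++O(\varepsilon^3)$. Lemma A.4(i) gives $W_\Pi\ge(1-O(\varepsilon^3))W$ on the central range. Dividing proves (ii). ∎

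*Proof of Theorem 3.2.* For the upper bound, compute $y_+$ and $\alpha_+$ at $\nu_*$. Since $\nu(N)\ge\nu_*$ and $\lambda$ is nonincreasing, Lemma A.5(ii) holds with this $\alpha_+$ for every $N\ge N_*$. Take

$$N=\Big\lceil\frac{e^{\gamma/2}}{p_\varepsilon(\alpha_+)}\ln\frac1{1-p}\Big\rceil,$$

which eventually exceeds $N_*$. By (A.1), the probability that some central $Z_i$ has $\ell(Z_i)\le\alpha_+$ tends to $1-(1-p)^{\exp(\gamma/2)}>p$. If this happens and $\Pi_\varepsilon\in\mathcal C$, then $d^\circ$ rejects a nonempty trustworthy set. Hence $N_\circ\le N$, and (A.9) gives $\ln(N/N_*)\le\Lambda_+(N_*)$.

In particular $\ln N_\circ\sim\ln N_*$, because $N_\circ\ge N_*$ and $\lambda(n)\to0$. It follows that $\nu(N_\circ)\sim\nu_*$.

For the lower bound, apply Lemma A.5(i) with $N=N_\circ$ to an honest procedure that achieves (1.1) with probability at least $p$. With probability at least $p-\beta-o(1)$, some $i$ has $\tilde\ell(Z_i)\le\alpha_-$. Lemma A.1 and $\beta\to0$ give

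$$N_\circ\,p_\varepsilon(\alpha_-)\ge(1-o(1))\ln\frac1{1-p}.$$

By (A.9), $\ln(N_\circ/N_*)\ge(\kappa+o(1))y_-/\varepsilon^2-o(1)$. Since eventually $(1+\gamma/2)\nu(N_\circ)\le(1+\gamma)\nu_*$, this is at least $\Lambda_-(N_*)$. ∎

*Proof of Corollary 3.1.* We have $\varepsilon^{-2}\asymp\nu_*\ln\nu_*$. If $\lambda(n)=o(1/(n\ln n))$, then $\Lambda_+(N_*)\to\gamma$ for every $\gamma$, so $V_\circ\sim V_*$. Conversely, if $V_\circ\sim V_*$, the lower bound with arbitrarily small $\gamma$ gives $\lambda(2\nu_*)=o(\varepsilon^2)$. Choosing $\varepsilon$ so that $\nu_*\sim n/3$ gives $\lambda(n)=o(1/(n\ln n))$.

For the examples, use

$$\frac\kappa{\varepsilon^2}\sim\frac{2B}{\alpha t_*M'(t_*)}. \tag{A.11}$$

In (E2), $\nu_*\sim B/(4\ln B)$. In (E3), $\nu_*\sim B/(2\ln B)$ and $t_*M'(t_*)=2Q_\alpha\ln Q_\alpha$. Insert the asymptotics of $\lambda$ and let $\gamma\downarrow0$.

We have already shown that $N_\circ=N_*^{1+o(1)}$. For the last claim, let $G$ be symmetric on $[-1,1]$ with density at least $1/4$. If $P$ attains $\lambda(n)$, its Legendre expansion gives $|P|\le\sqrt2(n+1)$ on $[-1,1]$. Markov's inequality $\|P'\|_\infty\le n^2\|P\|_\infty$ then gives $|P'|\le3n^3$. Hence $P\ge1/2$ on $|u|\le1/(6n^3)$, and

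$$\lambda(n)\ge\tfrac14G\{|u|\le1/(6n^3)\}.$$

Half of the mass of $G$ is free, so the right side can be made to vanish arbitrarily slowly. Theorem 3.2 gives $\ln(N_\circ/N_*)\ge cB\lambda(2\nu_*)-1$, which completes the proof. ∎

### A.4 Proofs for the asymptotics of power

Given the data and the randomization, $R_a$ is a sum of $R$ independent indicators. Its conditional variance is at most $R/4$, so

$$R_a=\sum_{i\in\mathcal R}(1-\ell(Z_i))+O_P(\sqrt R). \tag{A.12}$$

**Lemma A.6.** *Let $x\to\alpha$, let $N\ge N_*^r$ with $r>1$ fixed, and put $\mu=Np_\varepsilon(x)$.*

*(i) Suppose that, with probability tending to one, either $\sum_{i\in\mathcal R}\tilde\ell(Z_i)\le xR$ or $R\le\varepsilon^{-7}$. Then $R_a\le(e+o_P(1))(1-\alpha)\mu$.*

*(ii) A largest set $S$ of indices with central $Z_i$ and $\sum_{i\in S}\ell(Z_i)\le x|S|$ has $|S|\ge(e-o_P(1))\mu$.*

*Proof.* By Lemma A.1, $\mu\ge N_*^{r-1-o(1)}$, so $\varepsilon^{-7}=o(\mu)$. Put $D_i=\omega(x-\tilde\ell(Z_i))/\varepsilon^2$. For each fixed real $v$, Lemma A.1 gives $\mathbb P(D_1\ge v)\sim e^{-v}p_\varepsilon(x)$. With the domination in (A.6),

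$$E(D_1-v)^+\sim e^{-v}p_\varepsilon(x),\qquad E\{(D_1-v)^+\}^2=O(p_\varepsilon(x)).$$

Chebyshev's inequality now gives

$$\#\{i:D_i\ge v\}=(e^{-v}+o_P(1))\mu,\qquad\sum_i(D_i-v)^+=(e^{-v}+o_P(1))\mu. \tag{A.13}$$

By (A.1) and $D_i\le\omega/\varepsilon^2$, noncentral observations contribute $o_P(\mu)$ to both quantities.

(i) If $\sum_{\mathcal R}\tilde\ell(Z_i)\le xR$, then $\sum_{\mathcal R}D_i\ge0$. Hence

$$R\le\sum_{i\in\mathcal R}(D_i+1)\le\sum_i(D_i+1)^+=(e+o_P(1))\mu.$$

The final bound also holds if $R\le\varepsilon^{-7}$. For fixed $x_0<\alpha$, the sum in (A.12) is at most $(1-x_0)R+\#\{i:\ell(Z_i)\le x_0\}$. The last count is $o_P(\mu)$ by (A.6). Let $x_0\uparrow\alpha$.

(ii) Fix $v>-1$ and take the indices with central $Z_i$ and $D_i\ge v$. By (A.13), there are $(e^{-v}+o_P(1))\mu$ of them, and their $D_i$ sum to $((1+v)e^{-v}+o_P(1))\mu$. This sum is positive with probability tending to one, so the set qualifies. Let $v\downarrow-1$. ∎

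*Proof of Theorem 3.3.* Throughout, $N_a/N\to a$ in probability. By (A.12), a trustworthy set whose size tends to infinity has

$$R_a\ge(1-\alpha-o_P(1))R. \tag{A.14}$$

(i) Since $\tilde\ell\le\ell$, the upper bound is Lemma A.6(i) with $x=\alpha$. Equality for a largest trustworthy set follows from Lemma A.6(ii) and (A.14).

(ii) For an honest procedure, Lemma A.5(i) allows us to apply Lemma A.6(i) with $x=\alpha_-$. This gives

$$R_a/N_a\le(1+o_P(1))\,\mathrm{pow}_*\,\frac{p_\varepsilon(\alpha_-)}{p_\varepsilon(\alpha)},$$

and (A.9) completes the argument.

Suppose instead that $\mathbb P_{\Pi'}(R_0>\alpha R)\le\beta$. Let $\mathcal A$ be the event that $R>\varepsilon^{-7}$ and $\sum_{\mathcal R}\ell_{\Pi'}(Z_i)>(\alpha+\varepsilon^3)R$. On $\mathcal A$, Chebyshev's inequality bounds the conditional $\mathbb P_{\Pi'}$-probability of $R_0\le\alpha R$ by $1/(4\varepsilon^6R)\le\varepsilon/4$. Thus $\mathbb P_{\Pi'}(\mathcal A)\le\beta/(1-\varepsilon/4)$, and so $\mathbb P(\mathcal A)\to0$. By (A.10), Lemma A.6(i) applies with $x=\alpha_-(1+\varepsilon^3/\alpha)$. Since $p_\varepsilon(x)\sim p_\varepsilon(\alpha_-)$ by (A.5), the conclusion is the same.

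(iii) Let $S$ be the set in Lemma A.6(ii) for $x=\alpha_+$. On $\{\Pi_\varepsilon\in\mathcal C\}$, Lemma A.5(ii) gives $\sum_S\bar\ell(Z_i)\le\alpha|S|$. Hence $d^\circ$ rejects at least $|S|$ nulls, and its rejection set is trustworthy. Now apply (A.14) and (A.9). ∎

*Proof of Corollary 3.2.* In (E1), $\Lambda_+(N)\le\Lambda_+(N_*)\to\gamma$, and Theorem 3.3(i) and (iii) apply. For the stated values of $N$, (3.1) gives $\nu\sim\ln N/(4\ln B)$ in (E2) and $\nu\sim\ln N/(2\ln B)$ in (E3). By (A.11), $\kappa\varepsilon^{-2}\lambda(\nu)$ is asymptotic to

$$\frac{\tau B\ln B}{\ln N}\quad\text{in (E2)},\qquad\tau'B\sqrt{\frac{\ln B}{\ln N}}\quad\text{in (E3)}.$$

Apply Theorem 3.3(ii) and (iii), and let $\gamma\downarrow0$. ∎
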